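# Dimensionality Reduction and Generalization: a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the error estimate of Mosci, Rosasco and Verri (2007) for kernel principal component regression (KPCR). The error is bounded coordinate by coordinate along the empirical principal components. This is done on a single event, whose probability is estimated using the convexity of one scalar function and Markov's inequality. The proof quotes no concentration theorem and no operator perturbation result. With the original hypotheses and parameter choice, it gives a bound at least four times smaller.

## 1. Introduction

Kernel principal component regression projects the data on the leading eigenvectors of the empirical covariance operator and then runs ordinary least squares. Its only parameter is the threshold $\lambda$ below which an eigenvalue is discarded. Mosci et al. (2007) proved that the projection alone is enough to regularize: if the regression function lies in the hypothesis space, a threshold of order $n^{-1/2}$ gives an excess error of order $n^{-1/2}$ with high probability.

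It is natural to ask how much machinery this fact requires. The original proof specializes that of Bauer et al. (2007). It introduces an intermediate estimator, splits the error in two, and splits each part again to exchange the square roots of the true and empirical covariance operators. Two results are imported: a perturbation inequality for operator square roots (Mathé & Pereverzev, 2002) and a pair of concentration estimates (Caponnetto & De Vito, 2007).

Later work has aimed at finer bounds. Blanchard and Mücke (2018) and Dicker et al. (2017) obtain rates that depend on the effective dimension, using Bernstein-type inequalities for operators. For sub-Gaussian designs, Wahl (2018), Hucker and Wahl (2023) and Kim et al. (2026) bound the error averaged over the noise in terms of the covariance spectrum.

The closest of these arguments to ours is that of Hucker and Wahl (2023, Sections 3.2 and 4.3). They use a *change of norm*, bounding the true squared norm of a function by multiples of its empirical and Hilbert squared norms. They apply it separately to the bias and to each retained eigenvector, and combine it with concentration results for the whitened covariance and for the empirical eigenvalues.

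Our main point is that the change of norm can be made once, on the whole error, before any decomposition. What remains is a diagonal sum, which is handled term by term as in the fixed design calculation of Dhillon et al. (2013). The only probabilistic fact needed is then that one average of bounded random vectors is small. Such dimension-free estimates are classical (Kallenberg & Sztencel, 1991; Pinelis, 1994). We prove the one we need in a few lines, combining the hyperbolic cosine used by Pinelis with the chord argument of Hoeffding (1963). None of these devices is claimed as new. The contribution is the short, complete proof that they give together.

The paper is organized as follows. Section 2 fixes the notation and Section 3 writes the estimator in coordinates. Section 4 states and proves the error estimates. Section 5 compares the argument with the earlier ones.

## 2. Setting

The training set $\mathbf z=(x_1,y_1),\dots,(x_n,y_n)$ consists of independent samples from a distribution $\rho$ on $X\times[-M,M]$, where $X\subset\mathbb R^d$. The expected error and the regression function are

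$$\mathcal E(f)=\mathbf E\,(y-f(x))^2,\qquad f_\rho(x)=\mathbf E[y\mid x].$$

The noise $y-f_\rho(x)$ has conditional mean zero and is almost surely at most $2M$ in absolute value. Expanding the square gives

$$\mathcal E(f)-\mathcal E(f_\rho)=\mathbf E\,(f(x)-f_\rho(x))^2. \tag{1}$$

### 2.1. Kernels and Covariance Operators

Let $K$ be a continuous positive definite kernel with $\kappa^2=\sup_xK(x,x)<\infty$. Its reproducing kernel Hilbert space $\mathcal H$ is separable, and we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm. With $K_x=K(x,\cdot)$ we have $f(x)=\langle f,K_x\rangle$ and $\|K_x\|\le\kappa$. We take $\kappa,M>0$, since otherwise the estimates below are trivial.

Let $K_x\otimes K_x$ be the operator $f\mapsto f(x)K_x$. It belongs to the Hilbert space $\mathrm{HS}$ of Hilbert–Schmidt operators on $\mathcal H$, where its norm is $\|K_x\|^2\le\kappa^2$. We set

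$$T=\mathbf E[K_x\otimes K_x],\qquad T_{\mathbf x}=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad h_{\mathbf z}=\frac1n\sum_{i=1}^ny_iK_{x_i}.$$

Then $\|T\|_{\mathrm{HS}}\le\kappa^2$, and for $f,f_\rho\in\mathcal H$ equation (1) reads

$$\mathcal E(f)-\mathcal E(f_\rho)=\langle f-f_\rho,\;T(f-f_\rho)\rangle. \tag{2}$$

## 3. Principal Component Regression in Coordinates

The operator $T_{\mathbf x}$ is positive, self-adjoint and of finite rank. Hence $\mathcal H$ has an orthonormal basis $(v_j)$ with $T_{\mathbf x}v_j=\sigma_jv_j$ and $\sigma_j\ge0$. Given $\lambda>0$, KPCR minimizes the empirical error over the functions $f=\sum_{\sigma_j\ge\lambda}c_jv_j$. For such a function,

$$\frac1n\sum_{i=1}^n(y_i-f(x_i))^2=\frac1n\sum_{i=1}^ny_i^2+\sum_{\sigma_j\ge\lambda}\big(\sigma_jc_j^2-2c_j\langle h_{\mathbf z},v_j\rangle\big),$$

so the minimizer is

$$f_{\mathbf z}^\lambda=\sum_{\sigma_j\ge\lambda}\frac{\langle h_{\mathbf z},v_j\rangle}{\sigma_j}\,v_j. \tag{3}$$

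This is the spectral cut-off estimator analyzed by Mosci et al. (2007).

**Remark 1.** *Centered data are needed only to interpret the $v_j$ as principal components, and we do not assume them. The proof is also unchanged if eigenvalues equal to $\lambda$ are discarded.*

## 4. Error Estimates and Consistency

We now state the main result.

**Theorem 1.** *Let $n\in\mathbb N$ and $0<\eta\le1$. Suppose that $f_\rho\in\mathcal H$ with $\|f_\rho\|\le R$, and set*

$$\lambda_n=\frac{2\sqrt2\,\kappa^2}{\sqrt n}\log\frac4\eta.$$

*With probability at least $1-\eta$,*

$$\mathcal E(f_{\mathbf z}^{\lambda_n})-\mathcal E(f_\rho)\le\frac{4\sqrt2}{\sqrt n}\,\big(\kappa^2R^2+M^2\big)\log\frac4\eta. \tag{4}$$

Two comments precede the proof. First, Theorem 1 of Mosci et al. (2007) has the same hypotheses, threshold and confidence, with right-hand side

$$\frac{16\sqrt2}{\sqrt n}\,\big(\kappa^2R^2+(M+R)^2\big)\log\frac4\eta. \tag{5}$$

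This is at least four times the right-hand side of (4), so their theorem follows for all values of the parameters.

Second, for $\eta=1/n$ both the bound and the failure probability tend to zero, so KPCR is weakly consistent when $f_\rho\in\mathcal H$. For labels $y=\pm1$ this also gives Bayes consistency. Indeed, the excess misclassification error of $\operatorname{sign}f$ is the integral of $|f_\rho|$ over the set where the signs of $f$ and $f_\rho$ differ. On that set $|f_\rho|\le|f-f_\rho|$, so by (1) the integral is at most $\sqrt{\mathcal E(f)-\mathcal E(f_\rho)}$.

### 4.1. Proof of the Error Estimates

We begin with the probabilistic step. The statement is a weak form of Theorem 3.5 in Pinelis (1994), and we prove it directly.

**Lemma 1.** *Let $W_1,\dots,W_n$ be independent, mean zero random vectors in a separable real Hilbert space. Suppose that $\|W_i\|\le b$ almost surely, where $b>0$, and let $0<\eta\le1$. With probability at least $1-\eta$,*

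$$\Big\|\frac1n\sum_{i=1}^nW_i\Big\|\le\frac b{\sqrt n}\log\frac4\eta.$$

*Proof.* Rescale so that $b=1/\sqrt n$. The claim becomes $\|S\|\le\log(4/\eta)$, where $S=\sum_iW_i$.

Fix a vector $s$ and put $r=\|s\|$. Then

$$\|s+W_i\|^2\le r^2+b^2+2\langle s,W_i\rangle.$$

The right-hand side lies in the interval $[(r-b)^2,(r+b)^2]$, and its mean is the midpoint. The function $\cosh\sqrt t=\sum_{k\ge0}t^k/(2k)!$ is increasing and convex for $t\ge0$. Bounding it by its chord over this interval gives

$$\mathbf E\cosh\|s+W_i\|\le\frac{\cosh(r-b)+\cosh(r+b)}2=\cosh\|s\|\,\cosh b.$$

By independence we may apply this conditionally with $s=W_1+\dots+W_{i-1}$, for $i=n,\dots,1$. We obtain

$$\mathbf E\,e^{\|S\|}\le2\,\mathbf E\cosh\|S\|\le2(\cosh b)^n\le2e^{nb^2/2}=2\sqrt e<4.$$

Markov's inequality now gives $\Pr(e^{\|S\|}>4/\eta)\le\eta$. □

Next we bound the error for every threshold $\lambda\ge\lambda_n$. The result contains Theorem 2 of Mosci et al. (2007), without its restriction $\lambda<1$.

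**Theorem 2.** *Under the hypotheses of Thm. 1, with probability at least $1-\eta$ the inequality*

$$\mathcal E(f_{\mathbf z}^\lambda)-\mathcal E(f_\rho)\le2\lambda R^2+\frac{2M^2\lambda_n^2}{\kappa^2\lambda} \tag{6}$$

*holds simultaneously for all $\lambda\ge\lambda_n$.*

*Proof of Thm. 2.* Let

$$\xi=h_{\mathbf z}-T_{\mathbf x}f_\rho=\frac1n\sum_{i=1}^n(y_i-f_\rho(x_i))K_{x_i}.$$

The pairs

$$W_i=\Big(K_{x_i}\otimes K_{x_i}-T,\;\;\frac\kappa M\,(y_i-f_\rho(x_i))K_{x_i}\Big)\in\mathrm{HS}\oplus\mathcal H$$

are independent and have mean zero, and both entries have norm at most $2\kappa^2$. Lemma 1 with $b=2\sqrt2\,\kappa^2$ shows that, with probability at least $1-\eta$,

$$\|T_{\mathbf x}-T\|_{\mathrm{HS}}^2+\frac{\kappa^2}{M^2}\|\xi\|^2\le\lambda_n^2. \tag{7}$$

Assume (7), take $\lambda\ge\lambda_n$, and let $u=f_{\mathbf z}^\lambda-f_\rho$. By (3),

$$\langle u,v_j\rangle=\begin{cases}\langle\xi,v_j\rangle/\sigma_j&\text{if }\sigma_j\ge\lambda,\\[2pt]-\langle f_\rho,v_j\rangle&\text{if }\sigma_j<\lambda.\end{cases}$$

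The Hilbert–Schmidt norm dominates the operator norm, so (7) gives $\langle u,(T-T_{\mathbf x})u\rangle\le\lambda\|u\|^2$. Therefore, by (2),

$$\begin{aligned}
\mathcal E(f_{\mathbf z}^\lambda)-\mathcal E(f_\rho)&\le\langle u,T_{\mathbf x}u\rangle+\lambda\|u\|^2\\
&=\sum_{\sigma_j<\lambda}(\sigma_j+\lambda)\langle f_\rho,v_j\rangle^2+\sum_{\sigma_j\ge\lambda}\frac{\sigma_j+\lambda}{\sigma_j^2}\langle\xi,v_j\rangle^2\\
&\le2\lambda\|f_\rho\|^2+\frac2\lambda\|\xi\|^2.
\end{aligned} \tag{8}$$

Since $\|f_\rho\|\le R$, and $\|\xi\|\le M\lambda_n/\kappa$ by (7), this proves (6). □

*Proof of Thm. 1.* At $\lambda=\lambda_n$ the right-hand side of (6) is $2\lambda_n(R^2+M^2/\kappa^2)$, which equals the right-hand side of (4). □

**Remark 2.** *Mosci et al. also mention replacing $f_\rho$ by a minimizer $f_{\mathcal H}$ of $\mathcal E$ over $\mathcal H$. Suppose that one exists, with $\|f_{\mathcal H}\|\le R$. Its normal equation $\mathbf E[(y-f_{\mathcal H}(x))K_x]=0$ gives (2) and $\mathbf EW_i=0$ with $f_{\mathcal H}$ in place of $f_\rho$. Moreover $|y-f_{\mathcal H}(x)|\le M+\kappa R$. The same proof therefore applies with $(M+\kappa R)/2$ in place of $M$, and the resulting bound is still below (5).*

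## 5. Conclusions

We have derived the KPCR error estimate from one convexity inequality and the three lines of (8). Beyond the definitions, the proof uses only the diagonalization of a finite rank operator and the inequalities of Cauchy–Schwarz and Markov.

The deterministic part is shorter because of the order of the steps. The original proof, like that of Hucker and Wahl, first separates the approximation error from the sample error and then transfers each to the empirical norm. We transfer first. The two errors are then exactly orthogonal, since they occupy different coordinates, and they appear as the two sums in (8). There is no intermediate estimator, no operator square root, and no comparison of empirical eigenvalues or eigenvectors with the true ones.

The probabilistic part is shorter because the covariance and the noise are treated as one bounded vector. The earlier analyses quote Bernstein-type or sub-Gaussian inequalities and combine several estimates. Here the single moment bound $\mathbf E\,e^{\|S\|}<4$ is proved directly, with no parameter to optimize and no union bound. It also explains the original parameter choice, since $\lambda_n$ is exactly the radius given by Lemma 1.

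Like the original estimate, (4) does not depend on the decay of the spectrum of $T$. We do not recover the faster rates that the later works obtain under additional assumptions.

## References

Bauer, F., Pereverzev, S., & Rosasco, L. (2007). On regularization algorithms in learning theory. *Journal of Complexity*, *23*, 52–72.

Blanchard, G., & Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, *18*, 971–1013.

Caponnetto, A., & De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, *7*, 331–368.

Dhillon, P. S., Foster, D. P., Kakade, S. M., & Ungar, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. *Journal of Machine Learning Research*, *14*, 1505–1511.

Dicker, L. H., Foster, D. P., & Hsu, D. (2017). Kernel ridge vs. principal component regression: Minimax bounds and the qualification of regularization operators. *Electronic Journal of Statistics*, *11*, 1022–1047.

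Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, *58*, 13–30.

Hucker, L., & Wahl, M. (2023). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Kallenberg, O., & Sztencel, R. (1991). Some dimension-free features of vector-valued martingales. *Probab. Theory Relat. Fields*, *88*, 215–247.

Kim, J., Fu, H., Bartlett, P., Lee, J. D., & Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Mathé, P., & Pereverzev, S. (2002). Moduli of continuity for operator valued functions. *Numerical Functional Analysis and Optimization*, *23*, 623–631.

Mosci, S., Rosasco, L., & Verri, A. (2007). Dimensionality reduction and generalization. *Proceedings of the 24th International Conference on Machine Learning*. DOI 10.1145/1273496.1273579.

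Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, *22*, 1679–1706.

Wahl, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.
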